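\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\xs}{\mathbf{x}}
\newcommand{\as}{\mathbf{a}}
\newcommand{\bs}{\mathbf{b}}
\newcommand{\ks}{\mathbf{k}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{The Level Set Theorem of Hamilton-Jacobi Reachability Fails for Borel Strategies, Even in a Linear Convex Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamilton-Jacobi Reachability (HJR) labels a state unsafe when its value is non-positive.
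The Level Set Theorem justifies this label by supplying a non-anticipative disturbance strategy that forces a failure.
We construct a linear time-invariant game, with compact convex semialgebraic input sets, no state constraints, and a linear subspace as terminal obstacle, in which the unsafe set is a neighborhood of the origin and yet no Borel non-anticipative strategy, deterministic or randomized, wins from any state.
If ZF is consistent, it follows that the Level Set Theorem cannot be proved in ZF with dependent choice.
Under the hypotheses of that theorem, we also show that Borel strategies do suffice if the disturbance has any positive preview or if the control signals are piecewise constant.
\end{abstract}

\section{Introduction}
Hamilton-Jacobi Reachability (HJR) certifies safety by solving a differential game between a controller and a disturbance \cite{MBT}.
A level set theorem turns the computed value function $v$ into a verdict: the states with $v\le 0$ are exactly those from which some non-anticipative disturbance strategy forces a failure.
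Hirsch, McEneaney, Fisac, Tomlin, and Herbert \cite{HMFTH} recently showed that earlier versions of this statement can fail on the zero level set.
They proved it when the velocities available to the disturbance form a convex set and the set of failing trajectories is closed.

Their proof, which builds on \cite{Varaiya}, obtains the strategy from Tychonoff's theorem (see also \cite{Cardaliaguet} for an earlier existence result).
It leaves open whether the adversary responsible for the verdict could ever be implemented.
A minimal requirement is that the disturbance signal be a Borel function of the control signal.
Well-posed Borel feedback laws meet this requirement, and so do pointwise limits of sequences of them.

One would expect no difficulty for linear dynamics with convex data.
This is the pursuit problem solved by Pontryagin's alternating integral \cite{Pontryagin}, and its winning strategies form a convex set.
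However, Pontryagin's pursuer has a short preview of the opponent's control, and the feedback strategies of Krasovskii and Subbotin \cite{KS} reach the target only in the limit of vanishing sampling time.
We show that some concession of this kind is unavoidable.

In this work, we 1) construct a linear time-invariant game with convex semialgebraic data whose unsafe set has non-empty interior, although every state is safe against Borel strategies, 2) deduce that the level set theorem needs more of the axiom of choice than dependent choice provides, and 3) prove level set theorems that do hold for Borel strategies, under an arbitrarily short preview or for piecewise constant controls.
The first item is the main result.
As in \cite{HMFTH}, the issue is exact collision on the zero level set: from the open set of unsafe states that we exhibit, explicit strategies reach every neighborhood of the obstacle.

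Several authors have studied the regularity of winning strategies.
Bollob\'as, Leader, and Walters \cite{BLW} showed that continuous winning strategies need not exist in the lion and man game, and asked whether their compactness argument for that game requires Zorn's lemma.
Computable strategies are studied in \cite{IKP}.
Our obstruction comes from a sequence of decisions with no first element, as in Tsirelson's equation without strong solutions \cite{Tsirelson} and in games with infinite past \cite{AFS}.
Related failures of measurable choice occur in infinite hat problems \cite{HT} and in invariant uniformization \cite{KW}.

Obstructions of Tsirelson's type ask for a choice among symmetric alternatives, and they disappear when one may average the alternatives, as one may in a convex game.
Baire category can defeat averaging: Kechris and Miller \cite{KM} ruled out Borel assignments of means to the classes of a non-smooth countable Borel equivalence relation.
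There the convex sets are infinite-dimensional.
Our two new ingredients are a category obstruction made of three convex relations on a planar set, and a way to enforce infinitely many steps of these relations through one linear terminal condition.

\section{Setup}
We use the setting of \cite{HMFTH}, except that the final time is called $T$.
The system is
\begin{equation}\label{eq:dyn}
\dot\xs(s)=f(\xs(s),\as(s),\bs(s)),\qquad s\in[t,T],
\end{equation}
where $f:\R^d\times\mathcal A\times\mathcal B\to\R^d$, the controller chooses $\as$, and the disturbance chooses $\bs$.
The failing trajectories form a subset $\mathbb F(t)$ of the space $C([t,T])$ of continuous paths with the uniform norm.

\begin{assumption}\label{as:reg}
The sets $\mathcal A$ and $\mathcal B$ are non-empty compact subsets of Euclidean spaces. The map $f$ is continuous. It is locally Lipschitz and of at most linear growth in $x$, uniformly in $(a,b)$.
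\end{assumption}
\begin{assumption}\label{as:cvx}
The set $f(x,a,\mathcal B)$ is convex for all $x$ and $a$.
\end{assumption}
\begin{assumption}\label{as:closed}
The set $\mathbb F(t)$ is closed.
\end{assumption}

\begin{remark}[Notation]
We write $\N=\{0,1,\dots\}$ and identify $\C$ with $\R^2$.
A set is \emph{semialgebraic} if it is a finite Boolean combination of sets given by real polynomial inequalities.
A set has the \emph{Baire property} if it differs from an open set by a meager set; every Borel set does.
We work in ZFC unless we say otherwise.
\end{remark}

\subsection{Signals, strategies, and trajectories}
Let $\mathfrak A(t)$ and $\mathfrak B(t)$ be the sets of measurable signals on $[t,T]$ with values in $\mathcal A$ and $\mathcal B$, identified when equal a.e.
With the $L^1$ metric, both are Polish spaces.
We write $\xs_{x,t}^{\as,\bs}$ for the Carath\'eodory solution of \eqref{eq:dyn} with $\xs(t)=x$.
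For fixed $x$, Gr\"onwall's inequality shows that these solutions are uniformly bounded, uniformly Lipschitz, and uniformly continuous as functions of $(\as,\bs)$.

\begin{definition}[Strategies]
A \emph{strategy} is a map $\gamma:\mathfrak A(t)\to\mathfrak B(t)$.
It has \emph{preview} $h\ge0$ if, for each $s$, the restriction of $\gamma[\as]$ to $[t,s]$ depends only on the restriction of $\as$ to $[t,\min\{s+h,T\}]$.
It is \emph{non-anticipative} if it has preview $0$, and \emph{Borel} if it is a Borel map.
\end{definition}

\begin{definition}[Randomized strategies]
A \emph{randomized strategy} assigns to each $\as$ a Borel probability measure $\kappa[\as]$ on $\mathfrak B(t)$.
It is \emph{non-anticipative} if, for each $s$, the law of $\bs|_{[t,s]}$ under $\kappa[\as]$ depends only on $\as|_{[t,s]}$.
It is \emph{Borel} if $\as\mapsto\kappa[\as](Z)$ is Borel for every Borel set $Z$.
\end{definition}

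\subsection{Description of the game}
A strategy $\gamma$ \emph{wins from} $x$ if $\xs_{x,t}^{\as,\gamma[\as]}\in\mathbb F(t)$ for every $\as$.
A randomized strategy wins from $x$ if, for every $\as$, we have $\xs_{x,t}^{\as,\bs}\in\mathbb F(t)$ for $\kappa[\as]$-almost every $\bs$.
Let $\Gamma(t)$ be the set of non-anticipative strategies, and put
\begin{align*}
\mathcal G(t)&:=\{x\mid\text{some }\gamma\in\Gamma(t)\text{ wins from }x\},\\
\mathcal G_{\mathrm{Bor}}(t)&:=\{x\mid\text{some Borel }\gamma\in\Gamma(t)\text{ wins from }x\}.
\end{align*}
The first of these is the unsafe set of HJR.
Given a bounded continuous $J:C([t,T])\to\R$ with $\mathbb F(t)=\{J\le0\}$, the value function is
\[
v(x,t):=\inf_{\gamma\in\Gamma(t)}\ \sup_{\as\in\mathfrak A(t)}J\big[\xs_{x,t}^{\as,\gamma[\as]}\big].
\]

\begin{theorem}[Level Set Theorem \cite{HMFTH}]\label{thm:lst}
Under Assumptions \ref{as:reg}--\ref{as:closed}, $\mathcal G(t)=\{x\mid v(x,t)\le0\}$.
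\end{theorem}

\section{Level Set Theorems for Borel Strategies}
Our main result says that $\mathcal G_{\mathrm{Bor}}(t)$ can be empty while $\mathcal G(t)$ has interior.

\begin{theorem}[Main theorem]\label{thm:main}
There are constant matrices $N,P,Q$, a polytope $\mathcal A\subseteq\R^4$, a compact convex semialgebraic set $\mathcal B\subseteq\R^{17}$, and a linear subspace $\mathcal G_0\subseteq\R^{18}$ such that the game with final time $T=2$ and
\[
\dot\xs=N\xs+P\as+Q\bs,\qquad
\mathbb F(t)=\{\xs\mid\xs(T)\in\mathcal G_0\},\qquad
J[\xs]=\min\{1,\dist(\xs(T),\mathcal G_0)\}
\]
has the following properties.
\begin{itemize}
\item[(i)] The value $v$ vanishes on an open subset of $\R^{18}\times(-1,0)$ that contains $\{0\}\times(-1,0)$.
\item[(ii)] For every $t\le0$, we have $\mathcal G_{\mathrm{Bor}}(t)=\emptyset$. Nor does any Borel non-anticipative randomized strategy win from any state.
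\end{itemize}
\end{theorem}

This game satisfies Assumptions \ref{as:reg}--\ref{as:closed}.
By (i) and Theorem \ref{thm:lst}, $\mathcal G(t)$ is a neighborhood of the origin for each $t\in(-1,0)$.
The proof also has a consequence for ZF+DC, that is, set theory with the axiom of choice weakened to dependent choice.

\begin{corollary}\label{cor:zf}
If ZF is consistent, then Theorem \ref{thm:lst} is not provable in ZF+DC, even for the single game of Theorem \ref{thm:main}.
\end{corollary}

The next theorem gives interpretations of the value function that involve only measurable strategies.
A \emph{step signal} is a piecewise constant control signal with finitely many jumps.
The number and times of the jumps are not announced to the disturbance.

\begin{theorem}\label{thm:repair}
Under Assumptions \ref{as:reg}--\ref{as:closed}, the following are equivalent for each $x$.
\begin{itemize}
\item[(i)] $v(x,t)\le0$.
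\item[(ii)] For every $h>0$, some Borel strategy with preview $h$ wins from $x$.
\item[(iii)] Some Borel non-anticipative strategy, defined on the step signals, wins from $x$ against all step signals.
\end{itemize}
Suppose also that $f$ is linear, that $\mathcal B$ and $\mathbb F(t)$ are convex, and that the continuum hypothesis holds. Then these statements are equivalent to the following one.
\begin{itemize}
\item[(iv)] Some universally measurable non-anticipative strategy wins from $x$.
\end{itemize}
\end{theorem}

Thus the failure in Theorem \ref{thm:main} requires both zero preview and controls that are not step signals.
By (iv), if ZFC is consistent, it cannot prove Theorem \ref{thm:main} with ``universally measurable'' in place of ``Borel.''
Statement (ii) is a Borel form of the classical use of preview \cite{Pontryagin}.

\subsection{Interpretation in obstacle avoidance}
The same failure occurs when the controller must avoid the obstacle at all times, as in \cite{MBT}.
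Append to the system of Theorem \ref{thm:main} a clock $c$ with $\dot c=1$, take the affine subspace $\mathcal G_0\times\{2\}$ as the obstacle, and play for at least three units of time.
From a state $(x,c)$ with $c\in(-1,0)$, this is the game of Theorem \ref{thm:main} with $t=c$.
Hence the backward reachable tube contains a non-empty open set of states from which the controller can evade each Borel non-anticipative strategy.

\subsection{Interpretation for feedback laws}
Let $\beta(s,x,a)\in\mathcal B$ be a Borel feedback law, which may use the current control value.
Fix an initial state, and suppose that for each $\as$ the closed loop has exactly one solution on each interval $[t,s]$.
The induced strategy is then non-anticipative.
Its graph $\{(\as,\bs)\mid\bs=\beta(\cdot,\xs_{x,t}^{\as,\bs},\as)\text{ a.e.}\}$ is Borel, so the strategy is Borel \cite[Theorem 14.12]{Kechris}.
No such law wins the game of Theorem \ref{thm:main} when $t\le0$.

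\begin{remark}
Some drift is necessary.
Suppose that $N=0$ and that $\mathcal B$ and $\mathcal G_0$ are closed and convex.
If $x\in\mathcal G(t)$, averaging the response to a constant control $a$ shows that some $b\in\mathcal B$ satisfies $x+(T-t)(Pa+Qb)\in\mathcal G_0$.
Responding to each current value $a$ with the least-norm such $b$ is a Borel strategy, and it wins by convexity.
In our example, the drift is a single chain of three integrators.
We do not know whether $\mathcal B$ can be taken to be a polytope.
\end{remark}

\section{Obstructions to Borel Strategies}\label{sec:obs}
We first give a discrete selection problem with convex data that has no Borel solution.
We then rewrite it as a differential inclusion with convex state constraints.

\subsection{Three convex relations}
Let $X=\{z\in\C\mid |z|\le1,\ \operatorname{Re}z\ge0,\ \operatorname{Im}z\ge0\}$, and parametrize its circular arc by $\chi(\vartheta)=\exp(\im\pi\vartheta/2)$, $\vartheta\in[0,1]$.
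Let $\mathcal C$ be the set of numbers in $[0,1]$ with a ternary expansion that consists of the digits $0$ and $2$, each occurring infinitely often.
Fix $\vartheta_0\in\mathcal C$ whose expansion contains every finite word in these digits, and put
\[
\omega=\chi(\vartheta_0),\qquad \Lambda=\{0\}\cup\chi(\mathcal C).
\]
Define subsets of $X\times X$ by
\begin{align*}
E_1&=\{(\chi(\vartheta),\chi(3\vartheta))\mid 0\le\vartheta\le\tfrac13\}\cup\{(\chi(\vartheta),0)\mid\tfrac13\le\vartheta\le1\},\\
E_2&=\{(\chi(\vartheta),\chi(3\vartheta-2))\mid\tfrac23\le\vartheta\le1\}\cup\{(\chi(\vartheta),0)\mid0\le\vartheta\le\tfrac23\},
\end{align*}
\[
R_1=\conv(E_1\cup\{(0,0)\}),\qquad R_2=\conv(E_2\cup\{(0,0)\}),\qquad R_3=\conv(E_1\cup\{(0,\omega)\}).
\]
The sets $R_k$ are compact and convex.
They are semialgebraic because $\chi(3\vartheta)=\chi(\vartheta)^3=-\chi(3\vartheta-2)$.

We call $z'$ a \emph{$k$-successor} of $z$ if $(z,z')\in R_k$.
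Every extreme point of $X$ has a $k$-successor, and hence so does every $z\in X$.
Let $S_k(z)$ be the one of least norm.
We need two further properties.

\emph{(R1) Each $z\in\Lambda$ has exactly one $k$-successor, and $S_k(\Lambda)=\Lambda$.}
Such a $z$ is extreme in $X$, so any $(z,z')\in R_k$ is a convex combination of generators with first coordinate $z$.
There is only one such generator, since $\frac13,\frac23\notin\mathcal C$.
On $\chi(\mathcal C)$, the maps $S_1$ and $S_3$ delete a leading digit $0$, the map $S_2$ deletes a leading digit $2$, and each sends the points with the other leading digit to the origin.
Together with $S_k(0)\in\{0,\omega\}$, this gives $S_k(\Lambda)=\Lambda$.

\emph{(R2) For each $z\in X$ there is a $k\in\{1,2\}$ such that all $k$-successors $z'$ of $z$ satisfy $|z'|\le\sqrt{2/3}\,|z|$.}
The convex inequality $|z'|\le\frac{2}{\sqrt3}\operatorname{Re}z$ holds on the generators of $R_1$, and hence on $R_1$.
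Likewise, $|z'|\le\frac2{\sqrt3}\operatorname{Im}z$ on $R_2$.
One of $\operatorname{Re}z$ and $\operatorname{Im}z$ is at most $|z|/\sqrt2$.

Property (R2) lets an opponent drive any averaged position toward an extreme point.
Property (R1) prevents any fixed sequence of moves from bringing all the extreme points together.

Let $\Omega=\{1,2,3\}^{\N}$ with the product topology.
For $\ks=(k_0,k_1,\dots)\in\Omega$, larger indices will correspond to earlier times.

\begin{lemma}[No regular causal selection]\label{lem:baire}
Let $\phi_n:\Omega\to X$, $n\in\N$, be maps such that $\phi_n(\ks)$ depends only on $k_n,k_{n+1},\dots$, and
\[
(\phi_{n+1}(\ks),\phi_n(\ks))\in R_{k_n}\qquad\text{for all }n\text{ and }\ks.
\]
Then the set $Z=\{\ks\mid|\phi_0(\ks)|<\frac12\}$ does not have the Baire property.
\end{lemma}
\begin{proof}
A \emph{cylinder of length $l$} is a subset of $\Omega$ obtained by fixing $k_0,\dots,k_{l-1}$.
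For a cylinder $U$, let $C_n(U)$ be the set of $z\in X$ such that $U\cap\phi_n^{-1}(V)$ is non-meager for every open $V\ni z$.
Put $C_n=C_n(\Omega)$.
Each $C_n(U)$ is a closed subset of $C_n$.
We make three observations.

(a) Since $X$ has a countable base, $\phi_n(\ks)\in C_n(U)$ for all $\ks\in U$ outside a meager set.
In particular, $C_n(U)\ne\emptyset$ by Baire's theorem.

(b) If $U$ has length at most $n$, then $C_n(U)=C_n$.
Indeed, the finitely many cylinders of that length are carried onto one another by homeomorphisms that preserve $\phi_n$.

(c) If $k_n=k$ throughout $U$, then every $z\in C_{n+1}(U)$ has a $k$-successor in $C_n(U)$.
To see this, use (a) to choose $\ks^i\in U$ with $\phi_{n+1}(\ks^i)\to z$ and $\phi_n(\ks^i)\in C_n(U)$.
Since $R_k$ is closed, any cluster point of $\phi_n(\ks^i)$ is such a successor.

Applying (b) and (c) to cylinders of length $n+1$ shows that
\begin{equation}\label{eq:succ}
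\text{for each }k,\text{ every point of }C_{n+1}\text{ has a }k\text{-successor in }C_n.
\end{equation}
Let $\delta_n=\min\{|z|\mid z\in C_n\}\le1$.
By (R2) and \eqref{eq:succ}, $\delta_n\le\sqrt{2/3}\,\delta_{n+1}$ for all $n$, so every $\delta_n$ is zero.
The closed set $C_\infty=\bigcap_nC_n$ therefore contains $0$.
By (R1) and \eqref{eq:succ}, each $S_k$ maps $\Lambda\cap C_\infty$ into itself.
Hence $C_\infty$ contains $\omega=S_3(0)$ and every point obtained by deleting finitely many leading digits of $\vartheta_0$.
These points are dense in $\chi(\mathcal C)$, so $\Lambda\subseteq C_\infty$.

Now let $U$ be any cylinder, of length $l$.
By (b), $\Lambda\subseteq C_l(U)$.
For $n<l$, (c) and (R1) show that $\Lambda\subseteq C_{n+1}(U)$ implies $\Lambda\subseteq C_n(U)$.
Thus $C_0(U)$ contains both $0$ and $\omega$, so both $Z$ and its complement are non-meager in every cylinder.
A non-meager set with the Baire property is comeager in some cylinder, so $Z$ does not have this property.
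\end{proof}

\subsection{A constrained differential inclusion}
Step $n$ will take place during $I_n=(2^{-n-1},2^{-n})$.
The state is
\[
y=(u_1,u_2,r_0,r_1)\in\C^2\times(\R\times\C)^2=\R^{10},\qquad r_j=(\mu_j,\zeta_j),
\]
where the subscripts of $r$, $\mu$, and $\zeta$ are read modulo $2$.
During $I_n$, the register $r_{n+1}$ is emptied and the register $r_n$ is filled with a successor of its content.
The variables $u_1,u_2$ generate this infinite alternation from semialgebraic data.

For $s\in[0,1]$ and $k\in\{1,2,3\}$, let $F_k(s)$ be the convex hull of all vectors $(\beta,s\beta,r_0,r_1)$ such that $|\beta|=1$ and
\begin{equation}\label{eq:gen}
(-1)^j\operatorname{Im}\beta\le0,\qquad r_j=2(1,z'),\qquad r_{j+1}=-(1,z)
\end{equation}
for some $j\in\{0,1\}$ and some $(z,z')\in R_k$.
The map $F_k$ has a compact semialgebraic graph, and the vectors in $F_k(s)$ have norm at most $4$.

Put $\nu=\pi/\ln2$.
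Let $K(s)$ be the set of $y$ that satisfy
\begin{equation}\label{eq:K}
(2+\im\nu)u_2=(1+\im\nu)\,s\,u_1,\qquad|\zeta_0|\le\mu_0,\qquad|\zeta_1|\le\mu_1,
\end{equation}
with the additional requirements $y=0$ if $s=0$, and $(1+\im\nu)u_1=1$ if $s=1$.
The map $K$ has a semialgebraic graph and non-empty closed convex values.

\begin{lemma}[Exact solutions]\label{lem:exact}
Let $\ks\in\Omega$.
Let $y:[0,1]\to\R^{10}$ be absolutely continuous, with $y(s)\in K(s)$ for all $s$ and $\dot y(s)\in F_{k_n}(s)$ a.e. on each $I_n$.
Then the points $\phi_n=2^n\zeta_n(2^{-n})$ satisfy $(\phi_{n+1},\phi_n)\in R_{k_n}$ for all $n$.
\end{lemma}
\begin{proof}
We have $\dot u_2=s\dot u_1$, so differentiating the equation in \eqref{eq:K} gives $s\dot u_1=(1+\im\nu)u_1$.
With the condition at $s=1$, this yields $\dot u_1=s^{\im\nu}$ a.e.
This is an extreme point of the unit disc, so $\dot y(s)$ is a convex combination of generators with $\beta=s^{\im\nu}$.
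On $I_n$ we have $(-1)^n\operatorname{Im}s^{\im\nu}<0$, which forces $j\equiv n$ in \eqref{eq:gen}.
Since $R_{k_n}$ is convex, a.e. on $I_n$ we have
\begin{equation}\label{eq:slot}
\dot\mu_n=2,\qquad\dot\mu_{n+1}=-1,\qquad\big(-\dot\zeta_{n+1},\tfrac12\dot\zeta_n\big)\in R_{k_n}.
\end{equation}
As $y(0)=0$, it follows that
\begin{equation}\label{eq:mass}
\mu_{n+1}(2^{-n})=\sum_{l\ge0}\big(2|I_{n+2l+1}|-|I_{n+2l}|\big)=0.
\end{equation}
By \eqref{eq:K}, $\zeta_{n+1}(2^{-n})=0$ for every $n$.
The mean of $(-\dot\zeta_{n+1},\frac12\dot\zeta_n)$ over $I_n$ is therefore $(\phi_{n+1},\phi_n)$, and it lies in $R_{k_n}$ by \eqref{eq:slot}.
\end{proof}

\begin{lemma}[Approximate solutions]\label{lem:approx}
Let $\eps>0$.
To each measurable $\tilde\rho:[0,1]\to\R^3_{\ge0}$ with $\sum_k\tilde\rho_k=1$, one can assign, non-anticipatively, measurable functions $g_k(s)\in F_k(s)$, $k=1,2,3$, such that
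\[
\tilde y(\sigma):=\int_0^\sigma\sum_k\tilde\rho_k\,g_k\,ds
\]
satisfies $\dist(\tilde y(\sigma),K(\sigma))\le\eps$ for all $\sigma\in[0,1]$.
\end{lemma}
\begin{proof}
Choose $n_0\in\N$ with $4\cdot2^{-n_0}\le\eps$.
Put $z_n=0$ for $n\ge n_0$, and define recursively
\[
z_n=\frac1{|I_n|}\int_{I_n}\sum_k\tilde\rho_k(s)\,S_k(z_{n+1})\,ds\in X\qquad(n<n_0).
\]
On $I_n$, let $g_k(s)$ be the generator \eqref{eq:gen} with $\beta=s^{\im\nu}$, $j\equiv n$, and $(z,z')=(z_{n+1},S_k(z_{n+1}))$.
This rule is non-anticipative because $z_{n+1}$ is known when $I_n$ begins.

Define $\hat y$ in the same way as $\tilde y$, but with the $\zeta$-components of the integrand set to zero on $[0,2^{-n_0}]$.
Then $|\hat y-\tilde y|\le\eps$, so it suffices to show that $\hat y(s)\in K(s)$.
Its components $u_1=s^{1+\im\nu}/(1+\im\nu)$ and $u_2=s^{2+\im\nu}/(2+\im\nu)$ satisfy the required equations.
Its components $\mu_j$ obey \eqref{eq:slot} and \eqref{eq:mass}, so they are non-negative.
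This settles the case $s\le2^{-n_0}$.

Downward induction from $n=n_0$ shows that the registers of $\hat y$ satisfy $r_n(2^{-n})=2^{-n}(1,z_n)$ and $r_{n+1}(2^{-n})=0$.
During $I_n$ with $n<n_0$, the register $r_{n+1}$ thus moves along the segment from $2^{-n-1}(1,z_{n+1})$ to $0$.
The register $r_n$ starts at $0$ and has its velocity in the convex cone $\{|\zeta|\le\mu\}$.
Both registers stay in this cone, as required.
\end{proof}

\section{Proof of Main Theorem}\label{sec:proof}
It remains to remove the state constraints and the time dependence, and to pass from one initial state to all of them.
We let the controller freeze $y$ at any time $\sigma$, so that the terminal condition tests whether $y(\sigma)\in K(\sigma)$.
We let the disturbance choose the time parameter of $F_k$, and we give the controller an input that punishes any choice other than the true time.

\subsection{The system}
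For $\sigma\in[0,1]$, put $D_\sigma(m,q)=\frac12\sigma^2-\sigma m+q$.
For $\eps\ge0$, let $M_\eps$ be the set of $w=(m,q,y)\in[0,1]\times[0,\frac12]\times\R^{10}$ with $|y|\le4$ and
\begin{equation}\label{eq:M}
\big(\max\{\dist(y,K(\sigma))-\eps,\,0\}\big)^2\le64\,D_\sigma(m,q)\qquad\text{for all }\sigma\in[0,1].
\end{equation}
These sets are compact and convex, and they decrease to $M:=M_0$ as $\eps\downarrow0$.

Let $\Delta=\{\rho\in\R^3_{\ge0}\mid\rho_1+\rho_2+\rho_3\le1\}$.
The control is $a=(\lambda,\rho)\in\mathcal A:=[-1,1]\times\Delta$.
The disturbance is $b=(\ell,\alpha,\eta)\in\R^2\times\R^3\times\R^{12}$, where $\ell=(\ell_0,\ell_1)$.
Put
\[
H(\tau,\alpha)=\Big\{\sum_k\alpha_k\,(1,\tau,g_k)\ \Big|\ g_k\in F_k(\tau)\Big\},
\]
and let $\mathcal B=\conv(\mathcal B_0\cup\mathcal B_1\cup\mathcal B_2)$, where
\begin{align*}
\mathcal B_0&=\{(\pm(3,-1),\alpha,\eta)\mid\alpha\in[-2,2]^3,\ |\eta|\le1\},\\
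\mathcal B_1&=\{(\pm(3-\tau^2,2\tau),\alpha,\eta)\mid\tau\in[0,1],\ \alpha\in\Delta,\ \eta\in H(\tau,\alpha)\},\\
\mathcal B_2&=\{(\pm(3-\tau^2,2\tau),\alpha,\eta)\mid\tau\in[1,2],\ \alpha\in\Delta,\ \eta\in-M\}.
\end{align*}
The set $\mathcal B$ is compact and convex.
It is semialgebraic by the theorems of Carath\'eodory and Tarski--Seidenberg.

The state is $x=(p,e,w)\in\R^3\times\R^3\times\R^{12}$, with $w=(m,q,y)$, and the dynamics are
\begin{equation}\label{eq:sys}
\dot p_1=2\lambda,\qquad\dot p_2=p_1-4\lambda+\ell_1,\qquad\dot p_3=p_2+7\lambda-\ell_0-2\ell_1,\qquad\dot e=\rho-\alpha,\qquad\dot w=\eta.
\end{equation}
The obstacle is $\mathcal G_0=\{p_3=0,\ e=0,\ w=0\}$.
Along a trajectory, define
\[
\psi(s)=p_3(s)+(2-s)p_2(s)+\tfrac12(2-s)^2p_1(s).
\]
Then $\psi(2)=p_3(2)$, and \eqref{eq:sys} gives
\begin{equation}\label{eq:psi}
\dot\psi=(3+s^2)\lambda-(\ell_0+\ell_1s).
\end{equation}
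A trajectory fails exactly when $\psi$, $e$, and $w$ all vanish at time $2$.

\subsection{The value vanishes near the origin}
\begin{lemma}\label{lem:value}
Let $t\in(-1,0)$. If the initial state $x$ satisfies
\begin{equation}\label{eq:open}
|\psi(t)|<\int_t^0(-s-s^2)\,ds,\qquad|e(t)|<|t|,\qquad|w(t)|<|t|,
\end{equation}
then $v(x,t)=0$.
\end{lemma}
\begin{proof}
Fix $\eps>0$. We describe a non-anticipative strategy in three phases.

On $(t,0)$, use $\conv\mathcal B_0$.
There, $\ell_0+\ell_1s$ can be given any value of modulus at most $3-s=(3+s^2)+(-s-s^2)$.
Choose
\[
\ell_0+\ell_1s=(3+s^2)\lambda+\frac{(-s-s^2)\,\psi(t)}{\int_t^0(-r-r^2)\,dr},\qquad\alpha=\rho+\frac{e(t)}{|t|},\qquad\eta=-\frac{w(t)}{|t|}.
\]
By \eqref{eq:open} these choices are admissible, and they make $\psi$, $e$, and $w$ vanish at time $0$.
From then on, use $\ell=\lambda\,(3-s^2,2s)$ and $\alpha=\rho$, which keep $\psi$ and $e$ at zero.

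On $(0,1)$, put $\theta=\rho_1+\rho_2+\rho_3$ and $\tilde\rho=\rho+(1-\theta,0,0)$.
Take $g_k$ and $\tilde y$ from Lemma \ref{lem:approx}, and use $\eta=\sum_k\rho_k\,(1,s,g_k)$.
The resulting input is a convex combination of two points of $\mathcal B_1$.
We claim that $w(1)\in M_\eps$.
We have $m(1)=\int_0^1\theta\,ds\in[0,1]$, $q(1)=\int_0^1s\theta\,ds\in[0,\frac12]$, and $|y(1)|\le4$.
Fix $\sigma\in[0,1]$, and let $\varphi=|1_{[0,\sigma]}-\theta|$ and $\delta=\int_0^1\varphi\,ds$.
Then
\[
D_\sigma(m(1),q(1))=\int_0^1(\sigma-s)\big(1_{[0,\sigma]}-\theta\big)\,ds=\int_0^1|\sigma-s|\,\varphi\,ds\ge\frac{\delta^2}{4}.
\]
The inequality holds because, among functions $\varphi:\R\to[0,1]$ of integral $\delta$, the weighted integral is smallest for the indicator of $[\sigma-\frac\delta2,\sigma+\frac\delta2]$.
On the other hand,
\[
|y(1)-\tilde y(\sigma)|=\Big|\int_\sigma^1\sum_k\rho_kg_k\,ds-\int_0^\sigma(1-\theta)g_1\,ds\Big|\le4\delta.
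\]
Hence $\dist(y(1),K(\sigma))\le\eps+4\delta$, which gives \eqref{eq:M} and proves the claim.
In particular, every $M_\eps$ with $\eps>0$ is non-empty.
By compactness, $M$ is non-empty and $\max_{w\in M_\eps}\dist(w,M)\to0$ as $\eps\downarrow0$.

On $(1,2)$, use $\eta=-\bar w$, where $\bar w$ is the point of $M$ nearest to $w(1)$.
This input lies in $\conv\mathcal B_2$.
For every control signal, the final state is within $\max_{w\in M_\eps}\dist(w,M)$ of $\mathcal G_0$.
Since $\eps$ is arbitrary and $J\ge0$, we obtain $v(x,t)=0$.
\end{proof}

\subsection{Every winning strategy solves the selection problem}
For $\ks\in\Omega$, let $\as_\ks$ be the following control signal: $\lambda=1$ throughout, $\rho$ is the $k_n$-th standard basis vector on $I_n$, and $\rho=0$ outside $(0,1)$.
The map $\ks\mapsto\as_\ks$ is continuous from $\Omega$ to $\mathfrak A(t)$.

\begin{lemma}\label{lem:force}
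Let $t\le0$, and suppose that $\gamma\in\Gamma(t)$ wins from some $x\in\R^{18}$.
Then the set of $\ks\in\Omega$ for which the trajectory under $\as_\ks$ and $\gamma[\as_\ks]$ has $|\zeta_0(1)|<\frac12$ does not have the Baire property.
\end{lemma}
\begin{proof}
We repeatedly use the fact that changing the control after time $s$ does not change the trajectory up to time $s$.

\emph{Step 1: the disturbance must use $\tau=s$.}
For $s\in(0,2)$, the functional $\ell_0+\ell_1s$ takes the values $\pm(3-s)$ on $\mathcal B_0$ and $\pm(3+s^2-(s-\tau)^2)$ on $\mathcal B_1\cup\mathcal B_2$.
Since $(s-\tau)^2\le4$, its modulus on $\mathcal B$ is at most $3+s^2$.
Moreover, the only generators at which it equals $3+s^2$ are those of $\mathcal B_1\cup\mathcal B_2$ with sign $+$ and $\tau=s$.

Suppose that some control gives $\psi(\sigma)\ne0$ at a time $\sigma\in[0,2]$.
Change $\lambda$ to the sign of $\psi(\sigma)$ after $\sigma$.
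By \eqref{eq:psi}, $|\psi(2)|\ge|\psi(\sigma)|>0$, although $\gamma$ wins.
Hence $\psi=0$ on $[0,2]$ for every control.

From now on, consider only controls with $\lambda=1$ throughout and $\rho=0$ on $[t,0]$.
For these, $\ell_0+\ell_1s=3+s^2$ a.e. on $(0,2)$.
For each fixed $s\ne1$, the generators with sign $+$ and $\tau=s$ form a convex set.
Therefore, almost everywhere,
\[
\alpha\in\Delta\ \text{ on }(0,2),\qquad\dot w\in H(s,\alpha)\ \text{ on }(0,1),\qquad\dot w\in-M\ \text{ on }(1,2).
\]
Since $w(2)=0$ and $M$ is compact and convex, $w(1)\in M$ for all these controls.

\emph{Step 2: the disturbance must use $\alpha=\rho$.}
Suppose that $e(\sigma)\ne0$ for some $\sigma\in[0,2]$.
After $\sigma$, change $\rho$ to a maximizer of $\langle e(\sigma),\cdot\rangle$ on $\Delta$.
By Step 1, $\langle e(\sigma),e(s)\rangle$ is then non-decreasing for $s\ge\sigma$, so $e(2)\ne0$, a contradiction.
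Thus $e=0$ on $[0,2]$, and $\dot w\in H(s,\rho)$ a.e. on $(0,1)$.

\emph{Step 3: the state constraints hold.}
The point $w(0)$ is the same for all the controls under consideration.
For $\rho=0$ we obtain $w(0)=w(1)\in M$, so $m(0)\ge0$ and $q(0)\ge0$.
For $\as_\ks$ we obtain $m(0)+1=m(1)\le1$ and $q(0)+\frac12=q(1)\le\frac12$.
Hence $m(0)=q(0)=0$.

Fix $\ks$ and $\sigma\in[0,1]$.
Under $\as_\ks$ we have $w(\sigma)=(\sigma,\frac12\sigma^2,y(\sigma))$.
Changing $\rho$ to zero after $\sigma$ freezes $w$ until time $1$, so this point lies in $M$.
Since $D_\sigma(\sigma,\frac12\sigma^2)=0$, \eqref{eq:M} gives $y(\sigma)\in K(\sigma)$.

\emph{Step 4: conclusion.}
By Steps 2 and 3, the path $y$ under $\as_\ks$ satisfies the hypotheses of Lemma \ref{lem:exact}.
Define $\phi_n(\ks)=2^n\zeta_n(2^{-n})$ along this path.
The restriction of $\as_\ks$ to $[t,2^{-n}]$ depends only on $k_n,k_{n+1},\dots$, and hence so does $\phi_n(\ks)$.
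Lemma \ref{lem:baire} now applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Conditions \eqref{eq:open} define an open subset of $\R^{18}\times(-1,0)$ that contains $\{0\}\times(-1,0)$.
Thus (i) follows from Lemma \ref{lem:value}.

If $\gamma$ is Borel, then $\zeta_0(1)$ under $\as_\ks$ and $\gamma[\as_\ks]$ is a Borel function of $\ks$.
Lemma \ref{lem:force} therefore gives $\mathcal G_{\mathrm{Bor}}(t)=\emptyset$.

Finally, suppose that a Borel non-anticipative randomized strategy $\kappa$ wins from $x$.
Define $\gamma[\as]=\int\bs\,d\kappa[\as](\bs)$ as a Bochner integral in $L^1$.
It belongs to $\mathfrak B(t)$, which is bounded, closed, and convex.
The strategy $\gamma$ is Borel and non-anticipative because $\kappa$ is.
The final state is a continuous affine function of $\bs$ and $\mathcal G_0$ is a subspace, so $\gamma$ wins from $x$.
This contradicts $\mathcal G_{\mathrm{Bor}}(t)=\emptyset$.
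\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:zf}]
The game is explicitly defined, and the proofs of Lemmas \ref{lem:baire}--\ref{lem:force} use no choice beyond DC.
So ZF+DC proves that $v(0,-\frac12)=0$, and that any winning strategy in $\Gamma(-\frac12)$ yields a subset of $\Omega$ without the Baire property.
After countable sets are removed, $\Omega$ and $[0,1]$ are homeomorphic, so such a strategy also yields a set of reals without the Baire property.
Shelah \cite{Shelah} proved that if ZF is consistent, then so is ZF+DC together with the statement that every set of reals has the Baire property.
In that theory $\mathcal G(-\frac12)=\emptyset$, and Theorem \ref{thm:lst} is false.
\end{proof}

\section{Proof of Theorem \ref{thm:repair}}
Fix $x$. We use two standard facts.

First, suppose that uniformly Lipschitz paths $\xi_i$ converge uniformly to $\xi$, that $\as_i\to\as$ in $L^1$, and that $\dot\xi_i\in f(\xi_i,\as_i,\mathcal B)$ a.e. on an interval.
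Then $\dot\xi\in f(\xi,\as,\mathcal B)$ a.e. on that interval.
This is the convergence theorem for convex differential inclusions \cite[Section 1.4]{AC}.

Second, suppose that a Lipschitz path $\xi$ satisfies $\dot\xi\in f(\xi,\as,\mathcal B)$ a.e.
As in \cite{HMFTH}, let $\Phi(\xi,\as)(s)$ be the lexicographically least $b\in\mathcal B$ with $\dot\xi(s)=f(\xi(s),\as(s),b)$.
This signal produces $\xi$, and its restriction to $[t,s]$ depends only on the restrictions of $\xi$ and $\as$.
The least element is a Borel function of $(\xi(s),\as(s),\dot\xi(s))$, and Lebesgue differentiation gives a version of this triple that is jointly Borel in $(\xi,\as,s)$.
By Fubini's theorem, $\Phi$ is a Borel map into $\mathfrak B(t)$.

\begin{proof}[Proof that (i) implies (ii) and (iii)]
By Theorem \ref{thm:lst}, some $\gamma^*\in\Gamma(t)$ wins from $x$.
Let $\mathbb K$ be the closure of the set of its trajectories.
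This is a compact subset of $\mathbb F(t)$.
For $\xi\in\mathbb K$, $s\in[t,T]$, and $\as\in\mathfrak A(t)$, consider the set
\[
\{\xi'\in\mathbb K\mid\xi'=\xi\text{ on }[t,s],\ \ \dot\xi'\in f(\xi',\as,\mathcal B)\text{ a.e. on }[s,T]\}.
\]
It is non-empty.
Indeed, write $\xi$ as a limit of trajectories of $\gamma^*$ under controls $\as_i$, replace each $\as_i$ by $\as$ after time $s$, and take a convergent subsequence of the new trajectories.
By the convergence theorem, this set-valued map also has a closed graph.
Its values are compact, so it has a Borel selection $\Sigma(\xi,s,\as)$ \cite[Theorem 28.8]{Kechris}.

Fix $\xi_0\in\mathbb K$.
Given $\as$, a partition $t=s_0<\dots<s_l=T$, and signals $\as^i$ that agree with $\as$ on $(s_i,s_{i+1})$, define
\[
\xi_{i+1}=\Sigma(\xi_i,s_i,\as^i)\quad(0\le i<l),\qquad\gamma[\as]=\Phi(\xi_l,\as).
\]
The path $\xi_l$ agrees with $\xi_{i+1}$ on $[t,s_{i+1}]$.
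It is therefore a trajectory from $x$ under $\as$, and it lies in $\mathbb F(t)$.

For (ii), use a fixed partition of mesh at most $h$, and let $\as^i$ equal $\as$ until $s_{i+1}$ and a fixed constant afterward.
Then $\gamma$ is Borel and has preview $h$.

For (iii), let $s_1,\dots,s_{l-1}$ be the jump times of the step signal $\as$, and let $\as^i$ be constant.
For each $l$, the map from jump times and values (with consecutive values distinct) to signals is continuous and injective.
Its range and inverse are thus Borel by the Lusin--Souslin theorem \cite[Section 15.A]{Kechris}, so $\gamma$ is Borel.
If two step signals agree on $[t,s]$, they have the same $(s_i,\as^i)$ for all $i$ with $s_i<s$.
Their final paths then agree on $[t,s]$, so $\gamma$ is non-anticipative.
\end{proof}

\begin{proof}[Proof that (ii) or (iii) implies (i)]
We first obtain, for each $j\ge1$, a strategy $\gamma_j$ with preview $1/j$ whose trajectories lie within $1/j$ of $\mathbb F(t)$.
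Under (ii) this is immediate.
Under (iii), let $\gamma$ be the given strategy and fix a partition of mesh at most $1/j$.
On each cell, approximate $\as$ in $L^1$ by a step signal that depends only on the restriction of $\as$ to that cell.
Let $\as'$ be the resulting signal, and put $\gamma_j[\as]=\gamma[\as']$.
Since trajectories depend uniformly continuously on the signals, a sufficiently small approximation error gives the required bound.

We now use the compactness argument of \cite{HMFTH,Varaiya}.
The two facts above show that each set $\{\xs_{x,t}^{\as,\bs}\mid\bs\in\mathfrak B(t)\}$ is compact.
By Tychonoff's theorem, the maps $\as\mapsto\xs_{x,t}^{\as,\gamma_j[\as]}$ have a cluster point $\Theta$ in the product of these sets.
Since $\mathbb F(t)$ is closed, $\Theta[\as]\in\mathbb F(t)$ for all $\as$.
If two controls agree on $[t,s]$ with $s>t$, their trajectories under $\gamma_j$ agree on $[t,s-1/j]$ for all large $j$, so their images under $\Theta$ agree on $[t,s]$.
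Thus $\as\mapsto\Phi(\Theta[\as],\as)$ is non-anticipative and wins from $x$, which gives $v(x,t)\le0$.
\end{proof}

\begin{proof}[Proof of the equivalence with (iv)]
Statement (iv) implies (i) by the definition of $v$.
Conversely, by (ii), take Borel winning strategies $\gamma_j$ with preview $1/j$.
Under the continuum hypothesis there is a \emph{medial limit} \cite{Meyer}: a positive linear functional $\mathfrak m$ on bounded real sequences that extends the limit and is universally measurable on $[-1,1]^{\N}$.
Define $\gamma[\as]\in L^2$ by
\[
\langle\gamma[\as],\varphi\rangle=\mathfrak m\big((\langle\gamma_j[\as],\varphi\rangle)_j\big)\qquad\text{for all }\varphi\in L^2.
\]
By separation, $\gamma[\as]$ lies in the closed convex hull of the signals $\gamma_j[\as]$.
The disturbance signals that produce a failure under $\as$ form a closed convex subset of $L^2$, so $\gamma$ is a winning strategy.

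If $\varphi$ is supported in $[t,s']$ with $s'<s$, then all but finitely many terms on the right depend only on $\as|_{[t,s]}$.
Hence $\gamma$ is non-anticipative.
Each map $\as\mapsto\langle\gamma[\as],\varphi\rangle$ is universally measurable, being a universally measurable function of a Borel map.
Countably many of the functionals $\langle\cdot,\varphi\rangle$ generate the Borel sets of $\mathfrak B(t)$, so $\gamma$ is universally measurable.
\end{proof}

\begin{thebibliography}{99}
\bibitem{MBT} I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, ``A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games,'' \emph{IEEE Trans. Automat. Control}, vol. 50, pp. 947--957, 2005.
\bibitem{HMFTH} D. Hirsch, W. McEneaney, J. Fisac, C. Tomlin, and S. Herbert, ``An update to the level set theorems in Hamilton-Jacobi reachability analysis,'' arXiv:2607.17435, 2026.
\bibitem{Varaiya} P. P. Varaiya, ``On the existence of solutions to a differential game,'' \emph{SIAM J. Control}, vol. 5, pp. 153--162, 1967.
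\bibitem{Cardaliaguet} P. Cardaliaguet, ``A differential game with two players and one target,'' \emph{SIAM J. Control Optim.}, vol. 34, pp. 1441--1460, 1996.
\bibitem{Pontryagin} L. S. Pontryagin, ``Linear differential games. II,'' \emph{Soviet Math. Dokl.}, vol. 8, pp. 910--912, 1967.
\bibitem{KS} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{BLW} B. Bollob\'as, I. Leader, and M. Walters, ``Lion and man---can both win?'' \emph{Israel J. Math.}, vol. 189, pp. 267--286, 2012.
\bibitem{IKP} G. Ibragimov, B. Khoussainov, and A. Pauly, ``Computability aspects of differential games in Euclidian spaces,'' arXiv:1903.00688, 2019.
\bibitem{Tsirelson} B. S. Tsirelson, ``An example of a stochastic differential equation having no strong solution,'' \emph{Theory Probab. Appl.}, vol. 20, pp. 416--418, 1975.
\bibitem{AFS} G. Ashkenazi-Golan, J. Flesch, and E. Solan, ``Games with infinite past,'' arXiv:2512.01001, 2025.
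\bibitem{HT} C. S. Hardin and A. D. Taylor, ``An introduction to infinite hat problems,'' \emph{Math. Intelligencer}, vol. 30, no. 4, pp. 20--25, 2008.
\bibitem{KW} A. S. Kechris and M. Wolman, ``Invariant uniformization,'' arXiv:2405.15111, 2024.
\bibitem{KM} A. S. Kechris and B. D. Miller, ``Means on equivalence relations,'' \emph{Israel J. Math.}, vol. 163, pp. 241--262, 2008.
\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{Shelah} S. Shelah, ``Can you take Solovay's inaccessible away?'' \emph{Israel J. Math.}, vol. 48, pp. 1--47, 1984.
\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}. Springer, 1984.
\bibitem{Meyer} P.-A. Meyer, ``Limites m\'ediales, d'apr\`es Mokobodzki,'' in \emph{S\'eminaire de Probabilit\'es VII}, Lecture Notes in Math., vol. 321, pp. 198--204, Springer, 1973.
\end{thebibliography}

\end{document}
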